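# Markov decision programming – the worst-case loss of k-moment optimal policies in the first-passage model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much expected utility can be lost when a $k$-moment optimal policy is used in place of a moment optimal one. Consider first-passage models with at most $n\le\infty$ nonabsorbing states, finitely many actions, rewards in $[-M,M]$, and probability at least $\alpha\in(0,1)$ of absorption within $N$ steps. Fix $M$, $\alpha$ and $N\ge2$, and put $\kappa=-N^{-1}\log(1-\alpha)$. As $k\to\infty$ with $k=o(n^2)$, the worst loss over 1-Lipschitz utilities is asymptotic to
$$\frac{\pi M}{\dfrac{2\kappa}{\pi}\log k+\dfrac{2k}{n+1}}.$$
For concave 1-Lipschitz utilities the numerator is $2\beta M$, where $\beta$ is Bernstein's constant. The lower bound needs only one choice between two actions.

## 1. Introduction

Jaquette [9] ordered the policies of a discounted decision process lexicographically by the moments of the return, taken with alternating signs. Liu and Liu [12] developed this criterion for the first-passage model with denumerable state space. Their algorithm for finite models optimizes one moment at each stage. It obtains a moment optimal policy by intersecting the action sets of all the stages, and they give no estimate of what is lost by stopping at stage $k$.

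The closest earlier estimates concern arbitrary distributions with $k$ equal moments. On a bounded interval such distributions are at Wasserstein distance $O(1/k)$; see Kong and Valiant [10] and, for discounted returns, [5]. First-passage returns can have exponential tails on both sides. For such weights the rate of polynomial approximation is $1/\log k$, by work of Freud, Giroux and Rahman [7], Lubinsky [13], and Bizeul and Klartag [3]. The order $1/\log k$ for denumerable models is therefore to be expected. Exact constants for weights of faster decay were studied by Ganzburg [8]. None of these estimates involves the number of states.

This paper finds both the exact constant and the dependence on the number of states. They are governed by
$$T=T(n,k)=\frac{2\kappa}{\pi}\log k+\frac{2k}{n+1},\qquad \kappa=\frac1N\log\frac1{1-\alpha},\tag{1.1}$$
where the second term of $T$ is zero if $n=\infty$.

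Theorem 2.1 shows that all $k$-moment optimal policies, including history-dependent ones, have almost the same characteristic function at frequencies up to nearly $T/M$. Theorem 2.2 deduces an upper bound on the loss, uniformly in $n$, for every scale-invariant class of Lipschitz utilities. Theorem 3.1 constructs models which attain this bound asymptotically when $N\ge2$ and $k=o(n^2)$. For $N=1$ they attain it within the factor $1-\alpha$. These models use rewards of both signs. Section 4 translates the results into the number of stages needed for a given accuracy.

Several of the tools are classical. The passage from characteristic functions to distances goes back to Esseen [6], and the conformal map of a strip onto a disc is used for exponential weights in [3]. Duality between moment matching and approximation is a standard source of lower bounds [11]. Lemma 3.1 combines an estimate for polynomials bounded on a grid (compare [4]) with a weighted Bernstein–Walsh inequality (compare [14]). Making signed weights stochastic by adding a positive term is an idea of Turakainen [16]. In Lemma 3.3 this must be done with both actions sharing the same states, since separate states would spoil the coefficient of $k/(n+1)$.

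The model is that of [12]. The state space $S$ is countable, the state $0$ is absorbing, and $S_0=S\setminus\{0\}$. The action set $A$ is finite and the transition law is $q(j|i,a)$. The rewards satisfy $|r(i,a)|\le M$ and $r(0,a)=0$. The state and action at time $t$ are $X_t$ and $\Delta_t$. Policies may be randomized and history-dependent. We denote them by $\sigma$, keeping $\pi$ for the number.

**ASSUMPTION A.** $P_\sigma\{X_N=0\mid X_0=i\}\ge\alpha$ for every policy $\sigma$ and every $i\in S_0$.

The constants $M>0$, $N\ge1$ and $0<\alpha<1$ are fixed throughout. Let $\tau$ be the time of absorption and let $R=\sum_{t<\tau}r(X_t,\Delta_t)$. Write $E_{\sigma,i}$ for expectation under $\sigma$ from the initial state $i$.

A policy is *$k$-moment optimal* if, for every $i$, it lexicographically maximizes
$$\big(E_{\sigma,i}R,\ -E_{\sigma,i}R^2,\ \dots,\ (-1)^{k+1}E_{\sigma,i}R^k\big).$$
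This agrees with the definition in [12], by Theorem 2.5 of that paper. These policies form the set $\Pi(k)$. The members of $\Pi(\infty)=\bigcap_k\Pi(k)$ are *moment optimal*.

We use the following facts, which are Lemma 1.1 and Theorems 2.6 and 2.9 of [12].

**LEMMA 1.1.**

1. *$P_\sigma\{\tau>t\mid X_0=i\}\le(1-\alpha)^{\lfloor t/N\rfloor}$. In particular, $E_{\sigma,i}\tau\le N/\alpha$.*
2. *There are sets $A_k^*(i)\subset A$ such that $\sigma\in\Pi(k)$ if and only if, from every initial state, $\Delta_t\in A_k^*(X_t)$ almost surely for all $t$.*
3. *$\Pi(\infty)$ contains a deterministic stationary policy $f^\infty$.*

We write $\hat\nu(t)=\int e^{\mathrm itx}\,d\nu(x)$, and $\|\nu\|$ for the total variation norm.

## 2. The loss of a k-moment optimal policy

**DEFINITION 2.1.** A *utility class* is a nonempty set $\mathcal U$ of 1-Lipschitz functions $\mathbb R\to\mathbb R$ such that $x\mapsto u(cx)/c$ belongs to $\mathcal U$ whenever $u\in\mathcal U$ and $c>0$. Let
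$$\Lambda_{\mathcal U}(n,k)=\sup\big\{E_{\sigma^*,i}\,u(R)-E_{\sigma,i}\,u(R)\big\}.$$
The supremum is over all models with constants $M,\alpha,N$ and $|S_0|\le n$, and over all $i\in S$, $\sigma^*\in\Pi(\infty)$, $\sigma\in\Pi(k)$ and $u\in\mathcal U$.

The main examples are the class $\mathrm{Lip}$ of all 1-Lipschitz functions and the class $\mathrm{Con}$ of the concave ones. Thus $\Lambda_{\rm Lip}$ is the largest Wasserstein distance between the two laws of $R$, and $\Lambda_{\rm Con}$ is the largest loss to a risk-averse decision maker with a 1-Lipschitz utility.

**DEFINITION 2.2.** Let $\gamma(u)=\inf_F\sup_{x\in\mathbb R}|u(x)-F(x)|$, where $F$ ranges over the entire functions of exponential type at most 1. Let $\gamma(\mathcal U)=\sup_{u\in\mathcal U}\gamma(u)$.

Krein's theorem states that the supremum of $\gamma(u)$ over bounded 1-Lipschitz $u$ is $\pi/2$ [1, Chapter V]. The number $\beta=\gamma(|x|)=0.28016\ldots$ is Bernstein's constant [2, 8, 17].

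Let $\Psi$ be the space of real Schwartz functions whose Fourier transforms have compact support disjoint from $[-1,1]$. The following duality is standard.

**LEMMA 2.1.** *For every 1-Lipschitz $u$,*
$$\gamma(u)=\sup\Big\{\int u\psi\,dx:\ \psi\in\Psi,\ \|\psi\|_1\le1\Big\}.\tag{2.1}$$
*Moreover, $\gamma(\mathrm{Lip})=\pi/2$ and $\gamma(\mathrm{Con})=\beta$.*

**PROOF.** By the Paley–Wiener–Schwartz theorem, a function of polynomial growth on $\mathbb R$ has spectrum in $[-1,1]$ exactly when it agrees almost everywhere with an entire function of type at most 1. So if $F$ has type at most 1 and $u-F$ is bounded, then $\int F\psi=0$ for $\psi\in\Psi$. This gives "$\ge$" in (2.1).

Conversely, suppose the supremum $s$ is finite. By the Hahn–Banach theorem there is $h$ with $\|h\|_\infty\le s$ and $\int(u-h)\psi=0$ for all $\psi\in\Psi$. Then $u-h$ has spectrum in $[-1,1]$, so $\gamma(u)\le s$.

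By truncation and (2.1), Krein's bound extends to unbounded $u$. Hence $\gamma(\mathrm{Lip})=\pi/2$.

A function $u\in\mathrm{Con}$ has the form
$$u(x)=u(0)+cx-\int(|x-y|-|y|)\,dm(y),$$
where $m=-u''/2$ is a positive measure of mass at most 1. The space $\Psi$ is invariant under translation and annihilates affine functions. So (2.1) and Fubini's theorem give $\gamma(u)\le\beta$, with equality for $u=-|x|$. ∎

By scale invariance, $\Lambda_{\mathcal U}$ is proportional to $M$. **In all proofs we take $M=1$.**

For the rest of this section, fix $\eta\in(0,1)$ and put
$$b=(1-\eta)\kappa,\qquad \Sigma=\{z:|\operatorname{Im}z|\le b\},\qquad t_0=\frac{2(1-\eta)k}{n+1}.$$
Positive constants $C,c,C_1,c_1$ depend only on $\alpha,N,\eta$. Those without subscripts may change from line to line.

Since $|R|\le\tau$, Lemma 1.1(1) shows that $\phi_{\sigma,i}(z)=E_{\sigma,i}e^{\mathrm izR}$ is analytic for $|\operatorname{Im}z|<\kappa$ and bounded by $C$ on $\Sigma$. Take $f^\infty\in\Pi(\infty)$, write $\phi_i=\phi_{f^\infty,i}$, and let
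$$G_{i,a}(z)=e^{\mathrm izr(i,a)}\sum_{j\in S}q(j|i,a)\phi_j(z)-\phi_i(z).$$

**LEMMA 2.2.**

1. *If $a\in A_k^*(i)$, then $|G_{i,a}|\le C$ on $\Sigma$ and $G_{i,a}(z)=O(z^{k+1})$ at $0$.*
2. *If $\sigma\in\Pi(k)$ and $t$ is real, then*
$$|\phi_{\sigma,i}(t)-\phi_i(t)|\le\frac N\alpha\ \sup_{j\in S_0,\ a\in A_k^*(j)}|G_{j,a}(t)|.$$

**PROOF.** (1) Consider the policy which uses $a$ at time $0$ if $X_0=i$, and otherwise follows $f$. It belongs to $\Pi(k)$ by Lemma 1.1(2). Hence $G_{i,a}$ is the difference of the characteristic functions of two returns with the same first $k$ moments.

(2) Let $R_s$ be the reward collected before time $s$, and let $Y_s=e^{\mathrm itR_s}\phi_{X_s}(t)$. Then $Y_0=\phi_i(t)$, $|Y_s|\le1$, and $Y_s\to e^{\mathrm itR}$ almost surely. Also
$$E_{\sigma,i}(Y_{s+1}-Y_s)=E_{\sigma,i}\big[e^{\mathrm itR_s}G_{X_s,\Delta_s}(t)\big],$$
and $G_{0,a}=0$. Sum over $s$ and apply Lemma 1.1. ∎

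**LEMMA 2.3.** *Let $|S_0|\le n<\infty$ and $a\in A_k^*(i)$. For $z\in\Sigma$ with $|\operatorname{Re}z|\le t_0$,*
$$|G_{i,a}(z)|\le\exp\{C_1(n+1)-c_1k\}.$$

**PROOF.** Let $P$ be the transition matrix of $f$ restricted to $S_0$, and let $p_0$ be its vector of one-step absorption probabilities. Put $x_j=e^{\mathrm izr(j,f(j))}$ and $D=\operatorname{diag}(x_j)$. The vector $\phi=(\phi_j)_{j\in S_0}$ satisfies
$$(I-DP)\phi=Dp_0.\tag{2.2}$$

By Assumption A, the spectral radius of $P$ is at most $e^{-\kappa}$. On $\Sigma$ we have $|DP|\le e^bP$ entrywise, so the eigenvalues of $DP$ have modulus at most $e^{b-\kappa}<1$. Therefore $Q=\det(I-DP)$ satisfies
$$(1-e^{b-\kappa})^n\le|Q(z)|\le2^n,\qquad z\in\Sigma.\tag{2.3}$$

The variable $x_j$ occurs only in row $j$ of (2.2). By Cramer's rule, $Q$ and all the $Q\phi_l$ are polynomials of degree at most one in each $x_j$. Hence
$$Q(z)G_{i,a}(z)=\sum_{y\in Y}d_y\,e^{\mathrm izy},\tag{2.4}$$
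where $Y$ is the set of subset sums of at most $n+1$ numbers from $[-1,1]$. Thus $|Y|\le2^{n+1}$ and $Y\subset[y_0-\ell,y_0+\ell]$, where $\ell=(n+1)/2$ and $|y_0|\le\ell$.

Each $d_y$ is the mean value of $Q(t)G_{i,a}(t)e^{-\mathrm ity}$ on $\mathbb R$, so $|d_y|\le2^{n+1}$. By Lemma 2.2(1),
$$\sum_{y\in Y}d_y\,p(y)=0\qquad\text{for every polynomial $p$ of degree at most }k.\tag{2.5}$$

We use Bernstein's ellipse theorem [15, Theorem 8.2]. Suppose a function is analytic and bounded by $B$ in the ellipse with foci $\pm1$ and semiaxes $\cosh s$, $\sinh s$. Then on $[-1,1]$ it is within $2Be^{-sk}/(e^s-1)$ of a polynomial of degree at most $k$.

Since $\ell t_0=(1-\eta)k$, for the function $\zeta\mapsto e^{\mathrm iz(y_0+\ell\zeta)}$ we may take
$$B=\exp\{b\ell(1+\cosh s)+(1-\eta)k\sinh s\}.$$
Choose $s=s(\eta)>0$ so that $c_1=s-(1-\eta)\sinh s>0$. By (2.4) and (2.5),
$$|Q(z)G_{i,a}(z)|\le4^{n+1}\,\frac{2}{e^s-1}\,\exp\{b\ell(1+\cosh s)-c_1k\}.$$
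Divide by the lower bound in (2.3). ∎

**THEOREM 2.1.** *Let $M=1$, $|S_0|\le n\le\infty$ and $\sigma\in\Pi(k)$. For real $t$ with $|t|\le(1-\eta)^2T(n,k)$,*
$$|\phi_{\sigma,i}(t)-\phi_i(t)|\le C\exp(-ck^\eta).$$

**PROOF.** Let $G=G_{j,a}$ with $a\in A_k^*(j)$. We claim that
$$|G(t)|\le C\exp\big\{-ck\,e^{-\pi(|t|-t_0)_+/(2b)}\big\},\qquad t\in\mathbb R.\tag{2.6}$$
By conjugation we may assume $t\ge0$.

Suppose first that $n<\infty$ and $c_1k\ge2C_1(n+1)$. Lemma 2.3 gives $|G(z)|\le e^{-c_1k/2}$ for $z\in\Sigma$ with $|\operatorname{Re}z|\le t_0$. This proves (2.6) for $t\le t_0$. On the half-strip $\{z\in\Sigma:\operatorname{Re}z\ge t_0\}$ consider the bounded analytic function
$$G(z)\exp\big\{\tfrac12c_1k\,e^{-\pi(z-t_0)/(2b)}\big\}.$$
Its modulus is at most 1 on the vertical side. On the horizontal sides the expression in braces is purely imaginary, so the modulus is at most $C$. The Phragmén–Lindelöf principle gives (2.6) for $t\ge t_0$.

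In the remaining case, $t_0\le4C_1/c_1$. The map $z\mapsto\tanh(\pi z/(4b))$ takes the interior of $\Sigma$ conformally onto the unit disc. By Lemma 2.2(1) and Schwarz's lemma,
$$|G(t)|\le C\tanh^k\frac{\pi t}{4b}\le C\exp\{-ke^{-\pi t/(2b)}\}.$$
Since $t_0$ is bounded, (2.6) follows again.

If $|t|\le(1-\eta)^2T$, then $(|t|-t_0)_+\le(1-\eta)(2b/\pi)\log k$. So (2.6) gives $|G(t)|\le C\exp(-ck^\eta)$. Now apply Lemma 2.2(2). ∎

**THEOREM 2.2.** *For every utility class $\mathcal U$,*
$$\limsup_{k\to\infty}\ \sup_{1\le n\le\infty}\ T(n,k)\,\Lambda_{\mathcal U}(n,k)\le2\gamma(\mathcal U)M.$$

**PROOF.** Let $\nu$ be the law of $R$ under $\sigma^*$ minus its law under $\sigma$. Then $\nu$ has total mass zero and $\|\nu\|\le2$. Put $T_0=(1-\eta)^2T-1$. Note that $c\log k\le T\le Ck$ for all $n$. Both policies belong to $\Pi(k)$, so Theorem 2.1 gives
$$|\hat\nu(t)|\le C\exp(-ck^\eta),\qquad|t|\le T_0+1.$$

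Let $u\in\mathcal U$ and let $k$ be large. Applying Definition 2.2 to $T_0u(x/T_0)$, we find an entire $F$ of type at most $T_0$ with
$$|u(x)-u(0)-F(x)|\le\frac{\gamma(\mathcal U)+\eta}{T_0},\qquad x\in\mathbb R.$$
In particular, $|F(x)|\le|x|+1$.

Let $W(x)=\big(\sin(x/k)/(x/k)\big)^4$. Then $FW$ has type at most $T_0+1$, and $\|FW\|_1\le Ck^2$. By the Paley–Wiener theorem and Fourier inversion,
$$\Big|\int FW\,d\nu\Big|\le Ck^3\exp(-ck^\eta).$$
Also $0\le1-W(x)\le x^2/k^2$, and $\int(1+|x|)x^2\,d|\nu|\le C$ by Lemma 1.1(1). Hence $|\int F(1-W)\,d\nu|\le Ck^{-2}$. Altogether,
$$\int u\,d\nu\le\frac{2(\gamma(\mathcal U)+\eta)}{T_0}+\frac C{k^2}.$$
Multiply by $T$, let $k\to\infty$, and then let $\eta\to0$. ∎

## 3. The lower bound

We first construct a signed measure whose moments through order $k$ vanish, and which has a prescribed shape at a scale slightly finer than $1/T$. We then realize it as the difference between the return laws of two actions.

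Consider any sequence of pairs $(n,k)$ with $k\to\infty$ and $k/n^2\to0$, where $n=\infty$ is allowed. Replacing $n$ by $\min(n,k)$ preserves these conditions, does not increase $\Lambda_{\mathcal U}$, and changes $T$ by at most 2. We may therefore assume $n\le k$. All statements below are for sufficiently late terms of the sequence.

Fix $\eta\in(0,1)$. In this section put
$$b=(1+\eta)\kappa,\qquad T'=(1+2\eta)T.$$
Let $H$ be the least odd integer with $H\ge\sqrt k$, and let
$$J=\Big\lfloor\frac{n-H-2}2\Big\rfloor,\qquad L=J-\frac{k+1}H,\qquad\Gamma=H^{-1}\mathbb Z\cap[-J,J].$$
Since $\sqrt k=o(n)$, we have
$$L\sim n/2,\qquad T/H\to0.\tag{3.1}$$

**LEMMA 3.1.** *Let $p$ be a polynomial of degree at most $k+1$ with $|p(x)|\le e^{b|x|}$ on $\Gamma$. Then*
$$|p(z)|\le C(\log k)\,e^{(1+\eta)T|\operatorname{Im}z|},\qquad|z|\le\tfrac12,$$
*where $C$ depends only on $b$.*

**PROOF.** Write $x\in[-L,L]$ as $x_0+s/H$, with $x_0\in H^{-1}\mathbb Z$ and $|s|\le1/2$. The $2k+1$ points $x_0+j/H$, $|j|\le k$, belong to $\Gamma$. Let $\ell_j$ be the values at $x$ of their Lagrange basis polynomials. Then $|\ell_0|\le1$, and for $j\ne0$,
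$$|\ell_j|=\frac{|s|}{|s-j|}\,\frac{\prod_{m=1}^k(m^2-s^2)}{(k+j)!\,(k-j)!}\le\frac1{|j|}\prod_{m=1}^{|j|}\Big(1-\frac{|j|}{k+m}\Big)\le\frac{e^{-j^2/(2k)}}{|j|}.$$
Moreover, $b|j|/H-j^2/(2k)\le b^2k/(2H^2)\le b^2/2$. The interpolation formula therefore gives
$$|p(x)|\le C(\log k)\,e^{b|x|},\qquad|x|\le L.\tag{3.2}$$

Let $\Omega=\mathbb C\setminus[-L,L]$. Its Green function with pole at infinity is $g(z)=|\operatorname{Im}\arcsin(z/L)|$. Using the principal branch, let
$$v(z)=\frac2\pi\operatorname{Re}\big(z\arcsin(L/z)\big).$$
This function is harmonic in $\Omega$ and tends to $2L/\pi$ at infinity. Write $y=\operatorname{Im}z$. The inequalities $|\operatorname{Re}\arcsin\zeta|\le\pi/2$ and $|\operatorname{Im}\arcsin\zeta|\le\log(1+2|\zeta|)$ give
$$|v(z)|\le|z|+\frac2\pi|y|\log\Big(1+\frac{2L}{|z|}\Big).\tag{3.3}$$
As $z\to x\in[-L,L]\setminus\{0\}$, the real part of $\arcsin(L/z)$ tends to $(\pi/2)\operatorname{sgn}x$. Hence $v$ has boundary values $|x|$. By (3.3), this also holds at $x=0$.

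The function $\log|p|-(k+1)g-bv$ is subharmonic and bounded above in $\Omega$. By (3.2) and the maximum principle, it is at most $\log(C\log k)$. For $|z|\le1/2$, the derivative of $\arcsin(z/L)$ has modulus at most $1/(L-1)$. Together with (3.3), this gives
$$g(z)\le\frac{|y|}{L-1},\qquad v(z)\le\frac2\pi|y|\log L+2.$$
Finally, by (3.1) and $L\le k$,
$$\frac{k+1}{L-1}+\frac{2b}\pi\log L\le(1+\eta)T.\qquad∎$$

**LEMMA 3.2.** *Fix $\psi\in\Psi$. Let $w(x)=(1-4x^2)_+^3$ and*
$$\mu=\frac{T'}H\sum_{x\in H^{-1}\mathbb Z}w(x)\,\psi(T'x)\,\delta_x.$$
*There is a real signed measure $\xi$ on $\Gamma$ with $\int e^{b|x|}\,d|\xi|=O(T^{-2})$ such that $\nu=\mu-\xi$ satisfies*
$$\int x^m\,d\nu=0\quad(0\le m\le k),\qquad(-1)^k\int x^{k+1}\,d\nu>0.\tag{3.4}$$

**PROOF.** Constants in this proof may also depend on $\psi$. Let $\chi$ be defined like $\mu$, but without the factor $w$. Then $\|\chi\|\le C$, and Poisson summation gives
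$$\hat\chi(t)=\sum_{l\in\mathbb Z}\hat\psi\Big(\frac{t+2\pi Hl}{T'}\Big).$$
For $|t|\le T'$, the term $l=0$ vanishes because $\psi\in\Psi$. The other terms vanish because $\hat\psi$ has compact support and $H/T'\to\infty$. Hence $\hat\chi=0$ on $[-T',T']$.

Let $p$ be a real polynomial as in Lemma 3.1, and let $t\ge T'$. In the integral
$$\widehat{pw}(t)=\int_{-1/2}^{1/2}p(z)(1-4z^2)^3e^{\mathrm itz}\,dz,$$
replace the path by the two segments joining $-1/2$, $\mathrm i/2$ and $1/2$. On these segments $|z|\le1/2$ and $|1-4z^2|\le6\operatorname{Im}z$. By Lemma 3.1,
$$|\widehat{pw}(t)|\le C\log k\int_0^\infty y^3e^{-(t-(1+\eta)T)y}\,dy\le\frac{C\log k}{(t-(1+\eta)T)^4}.$$
The same bound holds at $-t$ by conjugation. Since $\log k\le CT$,
$$\Big|\int p\,d\mu\Big|=\frac1{2\pi}\Big|\int_{|t|\ge T'}\widehat{pw}(t)\,\hat\chi(-t)\,dt\Big|\le\frac{C\log k}{(\eta T)^3}\le\frac C{T^2}.$$

Regard the real polynomials of degree at most $k+1$ as a subspace of $\mathbb R^\Gamma$ with the norm $\max_\Gamma e^{-b|x|}|p(x)|$. We have shown that $p\mapsto\int p\,d\mu$ has norm at most $CT^{-2}$ on this subspace. A norm-preserving extension to $\mathbb R^\Gamma$ is a measure $\xi$ with $\int e^{b|x|}d|\xi|\le CT^{-2}$. It has the same moments as $\mu$ through order $k+1$.

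The measure $\sum_{j=0}^{k+1}(-1)^j\binom{k+1}j\delta_{j/H}$ is carried by $\Gamma$. Its moments through order $k$ vanish, and its next moment does not. Adding to $\xi$ a sufficiently small multiple of it, with the appropriate sign, gives (3.4). ∎

Let $\theta=1$ if $N\ge2$, and $\theta=1-\alpha$ if $N=1$.

**LEMMA 3.3.** *There is a constant $C_2$, depending only on $\kappa$ and $b$, with the following property. Let $\nu$ be a real signed measure on $\Gamma$ of total mass zero, and let $\epsilon>0$ satisfy*
$$\int_{|x|>1/2}e^{b(|x|+1/2)}\,d|\nu|\le\epsilon,\qquad C_2\epsilon\le1-\alpha,\qquad\tfrac12\|\nu\|+C_2\epsilon\le\theta.\tag{3.5}$$
*Then there is a model satisfying Assumption A, with $|S_0|\le n$, $A=\{1,2\}$ and $|r|\le1$, which has a state $i_0$ such that:*

1. *no transition leads to $i_0$, and the two actions are identical at all other states;*
2. *from $i_0$, the law of $R$ under action 1 minus its law under action 2 is $\nu$.*

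**PROOF.** Let $K=\{l\in\mathbb Z:|l|<H/2\}$. Since $H$ is odd, every grid point is uniquely of the form $j+l/H$ with $j\in\mathbb Z$ and $l\in K$. Define $\nu_j\in\mathbb R^K$ by $\nu_j(l)=\nu(\{j+l/H\})$. Then $\nu_j=0$ for $|j|>J$. We use the $\ell^1$ norm on $\mathbb R^K$, and $e_0$ denotes the unit vector at $l=0$.

Put $\lambda=e^{-b}$ and $\omega=\sum_{j\ne0}\lambda^{-|j|}|\nu_j|$, with absolute values taken coordinatewise. By (3.5), $\|\omega\|\le\epsilon$. Since $\lambda<e^{-\kappa}$, we can choose $B>0$ with
$$\frac B{B+2}(1-\lambda)\ge1-e^{-\kappa}.$$
Let $C_2=2(B+2)/(1-\lambda)$. For $j\ge0$ define
$$\rho_j^\pm=\lambda^j\Big(B\epsilon\,e_0+\omega+\sum_{s=1}^j\lambda^{-s}\nu_{\pm s}\Big),\qquad m_j^\pm=\sum_{s\ge j}\|\rho_s^\pm\|.$$
Then
$$\rho_j^\pm\ge B\epsilon\lambda^je_0,\qquad0<m_j^\pm\le\frac{(B+2)\epsilon\lambda^j}{1-\lambda},\tag{3.6}$$
and
$$\rho_j^\pm-\lambda\rho_{j-1}^\pm=\nu_{\pm j},\qquad j\ge1.\tag{3.7}$$

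The nonabsorbing states are as follows.

- For $l\in K\setminus\{0\}$, the state $[l]$ pays $l/H$ and leads to $0$. We also write $[0]$ for the absorbing state.
- For $0\le j\le J$, the state $(j,\pm)$ pays $\pm1$. It leads to $[l]$, $l\in K$, with probability $\rho_j^\pm(l)/m_j^\pm$, and to $(j+1,\pm)$ with probability $m_{j+1}^\pm/m_j^\pm$. These ratios do not depend on $j$ for $j\ge J$, so we identify every $(j,\pm)$, $j>J$, with $(J,\pm)$. We call these two chains the counters.
- The state $i_0$ pays $0$. Action 1 leads to $[l]$ with probability $\max(\nu_0(l),0)$, and to $(1,\pm)$ with probability $m_1^\pm$. Action 2 leads to $[l]$ with probability $\max(-\nu_0(l),0)$, and to $(0,\pm)$ with probability $\lambda m_0^\pm$. Under either action, all remaining probability goes to $0$.

There are $(H-1)+2(J+1)+1\le n$ of these states.

By (3.6), either action enters the counters with total probability at most $C_2\epsilon$. By (3.7), the totals of the probabilities explicitly assigned to the two actions differ by $\nu(\mathbb R)=0$. Each total is therefore at most $\frac12\|\nu_0\|+C_2\epsilon\le\theta$. So the transition law is well defined, and the two remainders are equal.

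Let $j\ge1$. Under action 1, the return is $\pm j+l/H$ when the process leaves $(j,\pm)$ for $[l]$. This has probability $\rho_j^\pm(l)$. Under action 2 the counter is entered one state earlier, so the same return has probability $\lambda\rho_{j-1}^\pm(l)$. By (3.7), the difference is $\nu_{\pm j}(l)$. For the return $l/H$ the difference is $\nu_0(l)$. This proves (2).

It remains to check Assumption A. By (3.6) and the choice of $B$, every state other than $i_0$ leads directly to $0$ with probability at least $1-e^{-\kappa}$. From such a state, the probability of surviving $N$ steps is at most $e^{-\kappa N}=1-\alpha$. From $i_0$, the probability of surviving two steps is at most $C_2\epsilon\le1-\alpha$, which suffices if $N\ge2$. If $N=1$, the remainder at $i_0$ is at least $1-\theta=\alpha$. ∎

**THEOREM 3.1.** *Let $\mathcal U$ be a utility class. If $k\to\infty$ and $k/n^2\to0$, then*
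$$\liminf\ T(n,k)\,\Lambda_{\mathcal U}(n,k)\ge2\theta\gamma(\mathcal U)M.$$
*This remains true if only finite models with two actions and one decision state, and only deterministic stationary policies, are admitted.*

**PROOF.** By Lemma 2.1, choose $u\in\mathcal U$ and $\psi\in\Psi$ with
$$\|\psi\|_1\le2\theta(1-\eta),\qquad\int u\psi\,dx\ge2\theta(1-\eta)(\gamma(\mathcal U)-\eta).$$
Take $\mu$, $\xi$ and $\nu$ from Lemma 3.2. Let $u_k(x)=u(T'x)/T'$, so that $u_k\in\mathcal U$.

After the substitution $y=T'x$, integrals against $\mu$ become Riemann sums of mesh $T'/H\to0$. The factor $w(y/T')$ is bounded and tends to 1, and $\psi$ decreases rapidly. Since $\int\psi=0$, we obtain
$$\|\mu\|\to\|\psi\|_1,\qquad T'\int(u_k-u_k(0))\,d\mu\to\int u\psi\,dx.$$
On the other hand, $|\int(u_k-u_k(0))\,d\xi|\le\int|x|\,d|\xi|=O(T^{-2})$. As $\nu$ has total mass zero,
$$T'\int u_k\,d\nu\to\int u\psi\,dx.\tag{3.8}$$

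The measure $\mu$ is carried by $(-1/2,1/2)$, and $\limsup\frac12\|\nu\|\le\theta(1-\eta)$. So (3.5) eventually holds with some $\epsilon=O(T^{-2})$. Take the model given by Lemma 3.3.

In this model the law of $R$ from $i_0$, under any policy, is a mixture of the laws for the two actions. From every other state it does not depend on the policy. By (3.4), all policies are $k$-moment optimal, and the $(k+1)$-moment optimal policies are those which choose action 1 at $i_0$. The latter all have the same return laws, so they are moment optimal.

Choosing action 2 at $i_0$ is thus $k$-moment optimal and loses $\int u_k\,d\nu$. By (3.8),
$$\liminf\ T\Lambda_{\mathcal U}(n,k)\ge\frac{2\theta(1-\eta)(\gamma(\mathcal U)-\eta)}{1+2\eta}.$$
Let $\eta\to0$. ∎

**COROLLARY 3.1.** *Let $N\ge2$. If $k\to\infty$ and $k/n^2\to0$, then*
$$\Lambda_{\rm Lip}(n,k)\sim\frac{\pi M}{T(n,k)},\qquad\Lambda_{\rm Con}(n,k)\sim\frac{2\beta M}{T(n,k)}.$$
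*In particular,*
$$\Lambda_{\rm Lip}(\infty,k)\sim\frac{\pi^2M}{2\kappa\log k},\qquad\Lambda_{\rm Con}(\infty,k)\sim\frac{\pi\beta M}{\kappa\log k}.$$

**PROOF.** Combine Lemma 2.1 with Theorems 2.2 and 3.1. ∎

## 4. Algorithm

For a finite model, stage $k$ of the algorithm in [12, Section 3] ends with a stationary member of $\Pi(k)$. Theorem 2.2 bounds its loss, however ties are broken.

The algorithm can actually incur the loss of Theorem 3.1. If it is started with action 2 at $i_0$, its stopping test is met at once in each of the first $k$ stages, and it can return its initial policy. The labels of the two actions can be interchanged, so no deterministic tie-breaking rule which sees only the first $k$ moments avoids this loss.

Let $k^*(n,\varepsilon)$ be the least $k$ with $\Lambda_{\rm Lip}(n,k)\le\varepsilon$. This is the number of stages after which every remaining policy is guaranteed to be within Wasserstein distance $\varepsilon$ of the moment optimal law.

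**THEOREM 4.1.** *Let $N\ge2$.*

1. *As $\varepsilon\to0$,*
$$\log k^*(\infty,\varepsilon)\sim\frac{\pi^2M}{2\kappa\varepsilon}.$$
2. *If $n\to\infty$, $n\varepsilon\to\infty$ and $\varepsilon\log n\to0$, then*
$$k^*(n,\varepsilon)\sim\frac{\pi Mn}{2\varepsilon}.$$

**PROOF.** Since $\Pi(k+1)\subset\Pi(k)$, the loss $\Lambda_{\rm Lip}(n,k)$ is nonincreasing in $k$. Statement (1) now follows from Corollary 3.1.

For (2), fix $s>0$ and take $k=\lfloor s\pi Mn/(2\varepsilon)\rfloor$. Then $k\to\infty$ and $k=o(n^2)$, so eventually $\log k\le2\log n=o(1/\varepsilon)$. Hence $T(n,k)\sim s\pi M/\varepsilon$, and Corollary 3.1 gives $\Lambda_{\rm Lip}(n,k)\sim\varepsilon/s$. Let $s$ approach 1 from either side. ∎

Some restriction on $k$ is necessary in Theorem 3.1. If $k\ge2^{n+1}-1$, then (2.5) forces every $d_y$ to vanish, and $\Lambda_{\mathcal U}(n,k)=0$ by Lemma 2.2(2). We do not know whether Corollary 3.1 extends beyond $k=o(n^2)$, nor the exact constant when $N=1$.
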